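\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\xhdr}[1]{\vspace{2mm}\noindent{\bf #1}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\pE}{\widetilde{\mathbb E}}
\newcommand{\eE}{\widehat{\mathbb E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ii}{\mathrm i}

\title{Learning Complete Dictionaries with Arbitrary Supports:\\ A Symmetry Perspective}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dictionary learning asks for a basis in which the samples of a data set are sparse. Known polynomial-time guarantees need supports that are random, at least in part, or only weakly correlated. Awasthi and Vijayaraghavan asked whether arbitrary supports can be handled. We answer this question for complete dictionaries. Let the nonzero coefficients be independent and symmetric, and either Gaussian or bounded above and below in magnitude. About the supports we assume only that each column appears without each other column with inverse-polynomial probability. They need not even be small. We compute in polynomial time a factorization that is at least as sparse as the planted one. If the coefficients have continuous laws, we recover the dictionary exactly; for discrete laws it may not be identifiable. The same results hold for all symmetric coefficient laws, with no moment assumption, if the conditional probability of one column given another is bounded away from one. The algorithm clips the samples, which preserves their sign symmetries, and then searches for those symmetries. Its main component is a semidefinite program that finds the hidden coordinate reflections of a tensor without any independence or genericity assumption.
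\end{abstract}

\section{Introduction}

Images, sounds and many other signals become sparse when written in a suitable basis. \emph{Dictionary learning} is the task of finding this basis from examples. In its \emph{complete} version, we observe independent copies of
\begin{align}\label{eq:model}
y=Ax,\qquad x_j=v_j\,\mathbf 1\{j\in S\},
\end{align}
where $A\in\R^{d\times d}$ is an unknown invertible matrix, $d\ge2$, and $S\subseteq[d]$ is a random \emph{support}. The \emph{values} $v_1,\dots,v_d$ are symmetric, almost surely nonzero, and independent of each other and of $S$. The goal is to find $A$ up to the order and scale of its columns.

Efficient algorithms are known when the columns enter $S$ independently \citep{sww,sqw} or are only weakly correlated \citep{agm,bks}. Real features, however, tend to occur in overlapping groups. This led \citet{av} to ask whether dictionaries can be learned efficiently when the law of $S$ is arbitrary. They gave an efficient algorithm for a semirandom model, in which some of the samples still have uniformly random supports. For arbitrary supports they proved identifiability, without an efficient algorithm, when every triple of columns sometimes occurs together. To our knowledge, the question has remained open even for orthogonal $A$. Two small cases show what goes wrong.

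\xhdr{Example 1.} Let $A=I$, let $d$ be even, and let $S$ be a uniformly placed cyclic interval of length $s$, where $2\le s\le d/2$. Let $|v_j|$ be uniform on $[1,2]$. Write $q=s/d$ and $q_{ij}=\PP(i,j\in S)$. For $b=e_i\cos t+e_j\sin t$,
\[
\E\ip by^4=q\,\E v_1^4+\big(6q_{ij}(\E v_1^2)^2-2q\,\E v_1^4\big)\cos^2t\,\sin^2t .
\]
The bracket is positive when $j$ is next to $i$ and negative when $j$ is opposite to $i$. Every column is therefore a saddle point of the fourth moment, and neither maximizing nor minimizing this standard objective finds one.

\xhdr{Example 2.} Let $d=4$, let $S$ be a uniformly random pair, and let $v_j=\pm1$. If $H$ is a $4\times4$ Hadamard matrix, then $H/2$ permutes the $24$ vectors $\pm e_i\pm e_j$. Hence $A$ and $AH/2$ generate the same data. Ambiguities of this kind were noted by \citet{av}. A general algorithm has to cope with several equally good answers.

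\vspace{2mm}
One property survives in both examples, whatever the supports are: flipping the sign of one coordinate of $x$ does not change its law. Our starting point is the use that \citet{cwh} make of symmetry in their study of gradient clipping in private SGD. They pair each noise vector with its negative to show that clipping keeps a symmetrically perturbed gradient aligned with the true one. For other noise, they bound the bias by the distance to a symmetric law. We use this pairing to control the bias of clipped statistics of $y$. We also turn the idea around: the distance from symmetry, which is an error term in their analysis, becomes the objective that we minimize.

\subsection{Our results}

Throughout, we assume that the supports are \emph{$p$-separated}:
\begin{align}\label{eq:sep}
\PP(i\in S,\ j\notin S)\ge p\qquad\text{for all }i\ne j .
\end{align}
Exact recovery is in general impossible when one of these probabilities is zero (Section~\ref{sec:exact}). We also assume any \emph{one} of the following. Each comes with an even integer $k$, the order of the moments that we use.
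\begin{itemize}
\item[(a)] The values are Gaussian, with any variances. Here $k=4$.
\item[(b)] $1\le|v_j|\le C$ for all $j$, as in \citet{av}. Here $k=2\lceil64C^2\rceil$.
\item[(c)] The values have arbitrary symmetric laws, and $\PP(j\notin S\mid i\in S)\ge\alpha$ for all $i\ne j$. Here $k=2\lceil50/\alpha^2\rceil$.
\end{itemize}

\textbf{Exact recovery with arbitrary supports.} With $(d/(p\delta))^{O_k(1)}$ samples and operations, and with probability $1-\delta$, we compute a list that contains every row of $A^{-1}$ exactly, up to scale. From it we select a factorization at least as sparse as the planted one (Theorem~\ref{thm:main}). The selected dictionary is $A$ if the values have continuous laws. It is also $A$ for $\pm1$ values under the triple condition above. Cases (a) and (b) put no condition on the supports besides \eqref{eq:sep}, and allow supports of size $d-1$. Case (c) needs no moments. The condition number of $A$ never enters.

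\textbf{Finding reflections.} Suppose that a tensor of fixed order is invariant under the coordinate reflections of an unknown orthonormal basis, and is not nearly invariant under the rotations of any coordinate plane. We find in polynomial time a list that approximately contains the basis (Theorem~\ref{thm:mirror}). The tensor may have other reflection symmetries, as in Example~2.

\textbf{Clipping with vanishing bias.} Clipping preserves the symmetries of the data in coordinates where the dictionary is orthogonal. In other coordinates, we show that its bias is a small multiple of the distance from orthogonality. Alternating between clipping and whitening therefore removes the bias at a geometric rate (Theorem~\ref{thm:white}).

\subsection{Related work}

\citet{sww} recover a complete dictionary exactly from independent Bernoulli supports of density $O(1/\sqrt d)$. \citet{sqw} reach constant density for Bernoulli--Gaussian coefficients, and \citet{zhai} study fourth-moment maximization in that model. We use the linear program and the greedy selection of \citet{sww}. Using this program to round an approximate solution follows \citet{sqw}. \citet{agm} and \citet{aajnt} treat incoherent overcomplete dictionaries, with small and nearly independent supports. The sum-of-squares and spectral methods of \citet{bks}, \citet{mss} and \citet{ss} allow dependent coefficients. They require mixed moments such as $\E x_i^2x_j^2$ to be small compared with $\E x_i^4$, which fails in Example~1, and their recovery is approximate. \citet{av} allow overcomplete dictionaries, which we do not.

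Sign symmetry has been used in place of independence before. \citet{msb} separate two dependent sources, and \citet{mz} prove identifiability from reflection-invariant moment tensors under a genericity condition. \citet{agnr15,agnr17} use symmetry and radial rescaling to orthogonalize independent sources with slightly more than one moment. \citet{cb} study whitening of independent heavy-tailed sources by the sample covariance. Our whitening loop is a fixed-point iteration for an M-estimator of scatter \citep{maronna,tyler}, and our relaxation is that of \citet{lasserre} and \citet{parrilo}. What is new is the proof that this relaxation, applied to a measure of asymmetry, finds the reflections, together with the consequences for dictionary learning.

\section{Finding the Reflections of a Tensor}\label{sec:mirror}

We begin with an idealized problem in which the dictionary is orthogonal and a moment tensor is given. Vectors and tensors carry the Euclidean norm, and matrices the operator norm unless marked $F$. The symbol $O_k(1)$ denotes a constant that depends only on $k$.

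For a unit vector $b$, let $R_b=I-2bb^\top$ be the reflection along $b$. For a matrix $J$, let
\[
L_J=\sum_{a=1}^kI^{\otimes(a-1)}\otimes J\otimes I^{\otimes(k-a)} .
\]
Given an orthonormal basis $o_1,\dots,o_d$, write $L_{ij}$ for $L_J$ with $J=o_io_j^\top-o_jo_i^\top$. Thus $L_{ij}T$ is the velocity of a tensor $T\in(\R^d)^{\otimes k}$ under rotation of the plane of $o_i$ and $o_j$. We call $T$ \emph{$\gamma$-rigid} in this basis if
\begin{align}\label{eq:rigid}
R_{o_i}^{\otimes k}T=T\quad\text{for all }i,\qquad\|L_{ij}T\|\ge\gamma\quad\text{for all }i\ne j .
\end{align}
If $L_{ij}T=0$, then every direction in that plane gives a reflection symmetry, so some condition like the second one is needed.

\subsection{Asymmetry as an objective}

Let $\mathcal P_D$ be the space of functions on the unit sphere given by polynomials of degree at most $D$. A \emph{pseudo-expectation} is a linear functional $\pE$ on $\mathcal P_{2D}$ with $\pE1=1$ and $\pE r^2\ge0$ for all $r\in\mathcal P_D$. Optimizing over pseudo-expectations is a semidefinite program of size $d^{O(D)}$.

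Given an estimate $\widehat T$ and an accuracy $\eta$, draw $g$ uniformly from the unit sphere. For each $t\in\eta\mathbb Z\cap[-1,1]$, minimize
\begin{align}\label{eq:sdp}
\pE\Big[\|R_b^{\otimes k}\widehat T-\widehat T\|^2+(\ip gb-t)^2\Big]
\end{align}
to additive error $\eta^2$, and add the vector $\pE[b]$ to the list.

\begin{theorem}[Reflections]\label{thm:mirror}
For each even $k\ge2$ there are constants $D$ and $c_k\ge1$ with the following property. Let $\gamma,\epsilon,\delta\in(0,1)$ and $\eta=(\gamma\epsilon\delta/d)^{c_k}$. Suppose that $\|T\|\le1$, that $T$ is $\gamma$-rigid in the basis $o_1,\dots,o_d$, and that $\|\widehat T-T\|\le\eta$. Then, with probability at least $1-\delta$, the list contains a vector within distance $\epsilon$ of each $o_i$. The running time is $(d/(\gamma\epsilon\delta))^{O_k(1)}$.
\end{theorem}

The proof has two steps.

\noindent{\bf S1)} The product of two reflections is a rotation. If $R_b$ and $R_{o_i}$ both fix $T$, then so does a rotation by twice the angle between $b$ and $o_i$. A tensor of order $k$ has no angular frequency above $k$. Rigidity then forces $\ip b{o_i}$ into a finite set that depends only on $k$.

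\noindent{\bf S2)} A unit vector with all its coordinates in this finite set has $O_k(1)$ nonzero coordinates. There are only polynomially many such vectors, and the single measurement $\ip gb$ tells each $o_i$ from the others.

Both steps can be expressed through polynomial identities of constant degree, so they apply to pseudo-expectations. The identities involve the unknown basis, but the algorithm does not need to know them.

\section{Moments of Clipped Samples}\label{sec:clip}

We now return to the model \eqref{eq:model}, where $A$ is not orthogonal and $y$ may have no moments. Define
\[
\clip(w)=\frac{w}{\max(1,\|w\|)},\qquad\Lambda=\Big\lceil\frac{100kd}{p\delta}\Big\rceil,\qquad h=\Lambda^{-10}.
\]
For positive scales $\sigma_1,\dots,\sigma_d$, which appear only in the analysis, put
\[
z=\diag(\sigma)^{-1}x,\qquad\xi=\clip(z),\qquad\tau_j=\min(1,|v_j|/\sigma_j),\qquad h_j=\E\tau_j^2 .
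\]
The vector $\xi$ is bounded, has support $S$, and has a law that is invariant under all coordinate sign flips. We call $\sigma$ \emph{balanced} if $h/\Lambda\le h_j\le\Lambda h$ for every $j$.

We would like to observe $\xi$ up to a rotation. To this end, draw $m=1/h$ samples and set $B=(\sum_{t\le m}y_ty_t^\top)^{-1/2}$. Given an accuracy $\zeta\in(0,1/4]$, repeat the following update $\lceil\log_4(1/\zeta)\rceil$ times, each time with $n$ fresh samples:
\begin{align}\label{eq:white}
\widehat\Sigma=\frac1n\sum_{t=1}^n\clip(By_t)\clip(By_t)^\top,\qquad B\leftarrow\sqrt h\,\widehat\Sigma^{-1/2}B .
\end{align}

\begin{theorem}[Clipped whitening]\label{thm:white}
Assume \eqref{eq:sep}, and let $n$ be at least a sufficiently large polynomial in $\Lambda/\zeta$. With probability at least $1-\delta/4$, there are balanced scales $\sigma$ and an orthogonal matrix $O$ such that $M=BA\diag(\sigma)$ satisfies $\|M-O\|\le\zeta$. In that case, every sample satisfies
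\begin{align}\label{eq:couple}
\|\clip(By)-O\xi\|\le2\zeta .
\end{align}
\end{theorem}

Inequality \eqref{eq:couple} couples the clipped data with an exactly symmetric law. The clipping level $h$ does not depend on $\zeta$, so the coupling error can be made much smaller than the signal in the moments of $\xi$. The next result bounds that signal from below.

\begin{theorem}[Rigidity]\label{thm:rigid}
Assume \eqref{eq:sep} and one of (a), (b), (c). If $\sigma$ is balanced, then $\E\,\xi^{\otimes k}$ is $h^k$-rigid in the standard basis.
\end{theorem}

The reason is that the angle of $(\xi_i,\xi_j)$ cannot look uniform. In case (b) it avoids an arc, and in case (c) it has a large point mass. Clipping does not change this angle.

\section{From Approximate to Exact Recovery}\label{sec:exact}

Draw a last batch $y_1,\dots,y_n$, collect it in the columns of $Y=AX$, and let $u_t=\clip(By_t)$. For a nonzero vector $r$, consider the linear program
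\begin{align}\label{eq:lp}
\min_w\ \sum_{t=1}^n|\ip w{u_t}|\quad\text{subject to}\quad\ip rw=1 .
\end{align}
Near the $j$th true solution, the samples with $j\in S$ contribute a slope whose mean cancels between mirror images. The samples with $j\notin S$ contribute a kink, which holds the minimizer exactly in place.

\begin{theorem}[Rounding]\label{thm:round}
Let $\epsilon=h/(100\Lambda^2)$ and $\zeta\le\epsilon$. Assume \eqref{eq:sep} and the conclusion of Theorem~\ref{thm:white}, and let $n$ be at least a sufficiently large polynomial in $\Lambda$. With probability at least $1-\delta/4$, the following holds for all $j$ and all $r$ with $\|r-Oe_j\|\le\epsilon$. The program \eqref{eq:lp} has a unique solution $w$, and $w^\top B$ is a nonzero multiple of the $j$th row of $A^{-1}$.
\end{theorem}

The full algorithm is as follows.
\begin{enumerate}
\item Compute $B$ by \eqref{eq:white}.
\item Apply the procedure of Theorem~\ref{thm:mirror} to $\widehat T=\frac1n\sum_tu_t^{\otimes k}$.
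\item For each nonzero $r$ that it returns, take a solution $w$ of \eqref{eq:lp} and add the row $w^\top B$ to a list $\mathcal L$. In case (b), omit this row if two nonzero entries of $w^\top BY$ differ in magnitude by a factor greater than $C$.
\item Sort the rows $\ell\in\mathcal L$ by increasing number of nonzero entries of $\ell Y$. Keep each row that is linearly independent of those kept before it. Output the matrix $W$ of kept rows.
\end{enumerate}
We count operations on real numbers, and treat matrix square roots and linear programs of polynomial size as primitives.

\begin{theorem}[Dictionary learning]\label{thm:main}
Assume \eqref{eq:model}, \eqref{eq:sep}, and one of (a), (b), (c). With suitable parameters, the algorithm uses $(d/(p\delta))^{O_k(1)}$ samples and operations, and the following hold with probability at least $1-\delta$.
\begin{enumerate}
\item The list $\mathcal L$ contains a nonzero multiple of every row of $A^{-1}$.
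\item The matrix $W$ is invertible, and $WY$ has no more nonzero entries than $X$.
\item $W=A^{-1}$, up to the order and scale of the rows, under any one of these conditions:
\begin{itemize}
\item[(i)] the laws of the values have no point masses;
\item[(ii)] $\PP(i\in S\mid S\cap J\ne\emptyset)\le\frac12-p$ for all $i$ and all nonempty $J\subseteq[d]\setminus\{i\}$;
\item[(iii)] we are in case (b) with $C=1$ and $d\ge3$, and each triple of indices lies in $S$ with probability at least $p$.
\end{itemize}
\end{enumerate}
\end{theorem}

By part 2, the dictionary is also recovered whenever $Y=AX$ is the unique sparsest complete factorization. Example~2 shows that part 3 needs some additional condition.

\xhdr{Remark on separation.} Suppose that $i\in S$ always implies $j\in S$, and that the values are Gaussian. Replacing the column $a_i$ by $a_i+ta_j$ never changes the span of the active columns. The laws of the data for different $t\in\R$ are therefore mutually absolutely continuous. An estimator that was exactly right with positive probability for every $t$ would produce uncountably many disjoint events of positive probability under $t=0$. So \eqref{eq:sep} cannot be dropped.

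\xhdr{Remark on the three cases.} It is unlikely that one can allow all symmetric values and all $p$-separated supports at once in time polynomial in $d/p$. Independent discrete Gaussian coefficients of width $s\ge1$ satisfy \eqref{eq:model} and \eqref{eq:sep} with $p$ of order $1/s$. Such an algorithm would recover a hidden rotation of $\mathbb Z^d$ from lattice samples of polynomial width. We know of no efficient method for this problem, whose hardness has been proposed as a basis for cryptography \citep{bgps}.

\section{Conclusion and Future Work}

Random signs can take the place of random supports in complete dictionary learning. They give the data reflection symmetries, clipping in suitable coordinates preserves these symmetries, and a semidefinite program finds them. A linear program then makes the answer exact.

The overcomplete case of the question of \citet{av} remains open. There, a sign flip of one coefficient is no longer a linear map of the sample. Our exponents are large, and we have not tried to reduce them, so a spectral replacement for \eqref{eq:sdp} would be valuable. We have also treated only noiseless samples. Theorem~\ref{thm:mirror} tolerates inverse-polynomial error, but larger noise calls for a different analysis.

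\newpage
\appendix

\section{Proof of Theorem \ref{thm:mirror}}

The program and the law of $g$ are equivariant under orthogonal maps, so we take $o_i=e_i$ and write $R_i=R_{e_i}$. Every polynomial below has degree bounded in terms of $k$ alone. We choose $D$ larger than all these degrees, and put $N=\dim\mathcal P_D\le(d+1)^D$. By Lemma~\ref{lem:pe}, vector-valued polynomials $r,r'$ of degree at most $D$ satisfy
\begin{align}\label{eq:pe}
|\pE\ip r{r'}|\le(\pE\|r\|^2)^{1/2}(\pE\|r'\|^2)^{1/2},\qquad\pE\|r\|^2\le N\sup_{\|b\|=1}\|r(b)\|^2 .
\end{align}

Define $\Delta(b)=R_b^{\otimes k}T-T$ and
\[
\mathcal C=\{\cos(\pi a/l):1\le l\le k,\ 0\le a\le l\},\qquad Q(t)=\prod_{c\in\mathcal C}(t-c),\qquad\mathcal B=\{\beta\in\mathcal C^d:\|\beta\|=1\},
\]
where $a$ and $l$ are integers. Note that $0,\pm1\in\mathcal C$. Let $s=\lceil\max_{c\in\mathcal C\setminus\{0\}}c^{-2}\rceil$. Each $\beta\in\mathcal B$ has at most $s$ nonzero entries, so $|\mathcal B|\le d^{O_k(1)}$.

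\subsection{Each coordinate lies near a finite set}

Let $K$ be the least power of two with $K\ge2k$. We show that every pseudo-expectation satisfies, for all $i$,
\begin{align}\label{eq:S1}
\pE\,Q(b_i)^2\le\Big(O_k(1)\,\gamma^{-1}\sqrt{N\,\pE\|\Delta(b)\|^2}\Big)^{2/K}.
\end{align}

Fix a unit vector $b\ne\pm e_i$ and write $b=e_i\cos\theta+w\sin\theta$, with $w$ a unit vector orthogonal to $e_i$. Put
\[
J_0=e_iw^\top-we_i^\top,\qquad J=e_ib^\top-be_i^\top=J_0\sin\theta,\qquad U=(R_iR_b)^{\otimes k}.
\]
The matrix $R_iR_b$ rotates the plane of $e_i$ and $w$ by $\pm2\theta$ and fixes its orthogonal complement. Hence $U=\exp(\pm2\theta L_{J_0})$. The operator $L_{J_0}$ is skew-symmetric, with eigenvalues of the form $\ii l$ for integers $|l|\le k$. Consider
\[
\psi(\lambda)=\prod_{l=1}^k\big(\lambda^2-2\cos(2l\theta)\lambda+1\big).
\]
The operator $\psi(U)$ vanishes on the eigenspaces with $l\ne0$, and $L_J$ vanishes on the eigenspace with $l=0$. Therefore $L_J\psi(U)=0$.

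Write $\psi(\lambda)=\psi(1)+\psi_1(\lambda)(\lambda-1)$. Each $\cos(2l\theta)$ is a Chebyshev polynomial in $b_i=\cos\theta$. So the coefficients of $\psi_1$ are polynomials in $b_i$, and so is
\[
P(b_i):=\psi(1)=\prod_{l=1}^k4\sin^2(l\theta).
\]
Since $R_i^{\otimes k}T=T$, we have $(U-I)T=R_i^{\otimes k}\Delta(b)$. It follows that
\begin{align}\label{eq:dihedral}
P(b_i)\,L_JT=-L_J\,\psi_1(U)\,R_i^{\otimes k}\Delta(b).
\end{align}
Both sides are polynomials in $b$, and by continuity the identity holds on the whole sphere.

Next, $L_JT=\sum_{j\ne i}b_jL_{ij}T$. For distinct $j,j'\ne i$, the orthogonal map $R_j^{\otimes k}$ negates $L_{ij}T$ and fixes $L_{ij'}T$. These tensors are therefore orthogonal. Thus $Z(b)=\sum_{j\ne i}b_jL_{ij}T/\|L_{ij}T\|^2$ satisfies
\[
\ip{L_JT}{Z(b)}=1-b_i^2,\qquad\|Z(b)\|\le1/\gamma .
\]
Taking the inner product of \eqref{eq:dihedral} with $Z(b)$ gives
\[
P(b_i)(1-b_i^2)=\ip{\Delta(b)}{G(b)},\qquad G(b)=-R_i^{\otimes k}\psi_1(U)^\top L_J^\top Z(b).
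\]
On the sphere, $U$ is orthogonal and $\|L_J\|\le k$, so $\|G(b)\|\le O_k(1)/\gamma$.

As a polynomial in $\cos\theta$, the function $\sin^2(l\theta)$ has simple roots at $\pm1$, double roots at $\cos(\pi a/l)$ for $0<a<l$, and no other roots. Hence $P(t)(1-t^2)$ divides $Q(t)^K$. Multiplying by the quotient, we get $Q(b_i)^K=\ip{\Delta(b)}{G'(b)}$ for a polynomial $G'$ of norm at most $O_k(1)/\gamma$ on the sphere. Now \eqref{eq:pe} bounds $\pE\,Q(b_i)^K$. Repeated use of the Cauchy--Schwarz inequality gives $(\pE\,Q(b_i)^2)^{K/2}\le\pE\,Q(b_i)^K$, which proves \eqref{eq:S1}.

\subsection{One random measurement isolates each axis}

For a fixed unit vector $w$ we have $\PP(|\ip gw|\le\mu)\le\mu\sqrt d$. Take $\mu=\delta/(d^{3/2}|\mathcal B|)$. By a union bound, with probability at least $1-\delta$, each of the quadratics
\[
f_i(b)=\ip g{b-e_i}^2-\mu^2\|b-e_i\|^2
\]
is nonnegative on $\mathcal B$. Assume this event, fix $i$, and write $f=f_i$. We claim that, for $\epsilon_1\le1$,
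\begin{align}\label{eq:S2}
\max_j\pE\,Q(b_j)^2\le\epsilon_1^2\quad\Longrightarrow\quad\pE f\ge-d^{O_k(1)}\sqrt{\epsilon_1}.
\end{align}

For $c\in\mathcal C$, let $\phi_c$ be the Lagrange polynomial that equals $1$ at $c$ and $0$ on the rest of $\mathcal C$. For $\beta\in\mathcal C^d$ with support $I$ of size at most $s$, put $\chi_\beta(b)=\prod_{j\in I}\phi_{\beta_j}(b_j)$. Write $r\equiv r'$ if, on the sphere, $r-r'=\sum_jQ(b_j)r_j(b)$ for polynomials $r_j$ whose degrees and suprema are $O_k(1)$. By \eqref{eq:pe}, $r\equiv r'$ implies $|\pE r-\pE r'|\le d^{O_k(1)}\epsilon_1$. The relation is preserved under multiplication by $f$.

The polynomials $(t-c)\phi_c(t)$ and $t^2-\sum_{c\ne0}c^2\phi_c(t)^2$ vanish on $\mathcal C$, so they are multiples of $Q$. Together with $\|b\|=1$, this gives
\begin{align}\label{eq:chain}
(1-\|\beta\|^2)\chi_\beta^2\ \equiv\ \chi_\beta^2\sum_{j\notin I}b_j^2\ \equiv\ \chi_\beta^2\|b-\beta\|^2\ \equiv\ \sum_{j\notin I}\sum_{c\ne0}c^2\chi_\beta^2\,\phi_c(b_j)^2 .
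\end{align}
The number $\|\beta\|^2$ ranges over a finite set that depends only on $k$. So either $\|\beta\|=1$ or $|1-\|\beta\|^2|^{-1}=O_k(1)$. We prove that
\begin{align}\label{eq:induct}
\pE[\chi_\beta^2f]\ge-d^{O_k(1)}\sqrt{\epsilon_1}
\end{align}
by downward induction on $|I|$.

Suppose first that $\|\beta\|\ge1$, which is always the case when $|I|=s$. The first and third terms of \eqref{eq:chain} give
\[
\pE\big[\chi_\beta^2\|b-\beta\|^2\big]+(\|\beta\|^2-1)\,\pE\chi_\beta^2\le d^{O_k(1)}\epsilon_1 ,
\]
and both summands are nonnegative. We can write $f(b)-f(\beta)=\ip{b-\beta}{a(b)}$, where $a$ is affine and has norm $O_k(1)$ on the sphere. Applying \eqref{eq:pe} to $\chi_\beta(b-\beta)$ and $\chi_\beta a$ yields
\[
\pE[\chi_\beta^2f]\ge f(\beta)\,\pE\chi_\beta^2-d^{O_k(1)}\sqrt{\epsilon_1}.
\]
If $\|\beta\|=1$, then $\beta\in\mathcal B$ and $f(\beta)\ge0$. If $\|\beta\|>1$, then $\pE\chi_\beta^2\le d^{O_k(1)}\epsilon_1$ and $|f(\beta)|=O_k(1)$. In both cases \eqref{eq:induct} follows.

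Suppose next that $\|\beta\|<1$, so that $|I|<s$. The first and last terms of \eqref{eq:chain} give
\[
(1-\|\beta\|^2)\,\pE[\chi_\beta^2f]\ge\sum_{j\notin I}\sum_{c\ne0}c^2\,\pE[\chi_{\beta+ce_j}^2f]-d^{O_k(1)}\epsilon_1 .
\]
The induction hypothesis applies to each term of the sum. Each level multiplies the error by $O_k(1)\,d$, and there are at most $s$ levels. This proves \eqref{eq:induct}, and the case $\beta=0$ is \eqref{eq:S2}.

\subsection{Combining the two steps}

Fix $i$ and take a grid point $t$ with $|t-g_i|\le\eta$. Evaluation at $b=e_i$ is a pseudo-expectation, and its objective value in \eqref{eq:sdp} is at most $4\eta^2+\eta^2$. The computed $\pE$ therefore has value at most $6\eta^2$. On the sphere, $\Delta(b)$ is within $2\eta$ of $R_b^{\otimes k}\widehat T-\widehat T$. By \eqref{eq:pe},
\[
\pE\|\Delta(b)\|^2\le12\eta^2+8N\eta^2,\qquad\pE\ip g{b-e_i}^2\le14\eta^2 .
\]
By \eqref{eq:S1}, we may apply \eqref{eq:S2} with $\epsilon_1=d^{O_k(1)}(\eta/\gamma)^{1/K}$, which is at most $1$ when $c_k$ is large. We obtain
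\[
\|\pE[b]-e_i\|^2\le\pE\|b-e_i\|^2\le\mu^{-2}\Big(14\eta^2+d^{O_k(1)}(\eta/\gamma)^{1/(2K)}\Big).
\]
Since $\mu^{-1}\le d^{O_k(1)}/\delta$, the right side is at most $\epsilon^2$ when $c_k$ is large enough.

There are at most $2/\eta+1$ programs. In the basis used in the proof of Lemma~\ref{lem:pe}, every feasible moment matrix has trace $N$, and the uniform measure gives the identity matrix. The feasible set is thus bounded and has a well-conditioned relative interior point. So each program can be solved to the required accuracy in polynomial time. \qed

\subsection{Technical lemma}

\begin{lemma}\label{lem:pe}
Every pseudo-expectation satisfies \eqref{eq:pe}.
\end{lemma}
\noindent\textbf{Proof:} The first inequality is the Cauchy--Schwarz inequality for a positive semidefinite form. For the second, let $r_1,\dots,r_N$ be an orthonormal basis of $\mathcal P_D$ under the uniform probability measure on the sphere. The function $\sum_ar_a^2$ is rotation invariant, so it equals the constant $N$. The positive semidefinite matrix $(\pE\,r_ar_{a'})$ therefore has trace $N$, and hence norm at most $N$. Thus $\pE r^2\le N\|r\|_{L^2}^2$ for scalar $r\in\mathcal P_D$. Summing over coordinates gives the vector case. \qed

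\section{Proof of Theorem \ref{thm:white}}

We use the following form of Chebyshev's inequality here and later. The average of $n$ independent copies of a vector of norm at most $2$ is within $2/\sqrt{n\delta'}$ of its mean with probability at least $1-\delta'$.

We maintain balanced scales $\sigma$ such that $M=BA\diag(\sigma)$ satisfies $\omega:=\|M^\top M-I\|_F\le1/4$.

\subsection{The initial matrix}

Let $N_j$ be the number of the first $m$ samples whose support contains $j$. Since $\PP(j\in S)\ge p$, Chebyshev's inequality shows that $N_j\ge pm/2$ for all $j$, except with probability $4d/(pm)$. Condition on supports with this property. Set
\[
\sigma_j^2=\sum_{t\le m}x_{tj}^2,\qquad V_{jl}=\sum_{t\le m}\frac{x_{tj}x_{tl}}{\sigma_j\sigma_l}.
\]
The matrix $V$ has unit diagonal. The vectors $(x_{tj}/\sigma_j)_{t\le m}$ are independent for different $j$. By symmetry the entries of each are uncorrelated, and by exchangeability each nonzero entry has second moment $1/N_j$. Hence $\E V_{jl}^2\le1/N_j\le2/(pm)$ for $j\ne l$. So $\|V-I\|_F\le1/8$, except with probability $128d^2/(pm)$. In that case $B$ is well defined, $M^\top M=V^{-1}$, and $\omega\le1/4$.

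We check that $\sigma$ is balanced. For a fresh value $v_j$, we have $\min(1,v_j^2/\sigma_j^2)\le2v_j^2/(v_j^2+\sigma_j^2)$. By exchangeability, the mean of $h_j$ over the initial sample is at most $2/(N_j+1)\le4h/p$. Thus $\PP(h_j>\Lambda h)\le4/(p\Lambda)$.

For the lower bound, the function $t\mapsto\E\min(1,v_j^2/t^2)$ is continuous and nonincreasing, with limits $1$ and $0$. Choose $t_*$ at which it equals $h/\Lambda$. If $h_j<h/\Lambda$, then $\sigma_j>t_*$, and so $\sum_{t\le m}\min(1,x_{tj}^2/t_*^2)\ge1$. By Markov's inequality this has probability at most $mh/\Lambda=1/\Lambda$. By the choice of $\Lambda$, all the failure probabilities above, summed over $j$, total at most $\delta/8$.

\subsection{One round of clipping}

Condition on the past. Put $a(z)=1/\max(1,\|Mz\|^2)$ and $\Gamma=\E[a(z)zz^\top]$. Let $\widehat\Gamma$ be the empirical version of $\Gamma$, so that $\widehat\Sigma=M\widehat\Gamma M^\top$. Since $\omega\le1/4$, the factor $a(z)$ is within a factor $2$ of $1/\max(1,\|z\|^2)$. By Lemma~\ref{lem:clip},
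\begin{align}\label{eq:diag}
h/\Lambda^2\le ph_j/4\le\Gamma_{jj}\le2h_j .
\end{align}

For the off-diagonal entries, we pair $z$ with its mirror image $R_{e_j}z$, which has the same law. For $l\ne j$,
\[
\Gamma_{jl}=\tfrac12\,\E\big[z_jz_l\big(a(z)-a(R_{e_j}z)\big)\big].
\]
Let $z_{-j}$ be $z$ with its $j$th entry set to zero. Only the off-diagonal entries in row and column $j$ of $M^\top M$ are affected by the flip, so $\big|\|Mz\|^2-\|MR_{e_j}z\|^2\big|\le4\omega|z_j|\,\|z_{-j}\|$. Therefore
\[
|a(z)-a(R_{e_j}z)|\le\frac{16\,\omega\,|z_j|\,\|z_{-j}\|}{\max(1,\|z\|)^4}.
\]
Using $|\xi_l|\le\tau_l$ and the independence of the $\tau_l$, we get
\begin{align}\label{eq:bias}
|\Gamma_{jl}|\le8\omega\,\E\big[\xi_j^2\|\xi_{-j}\|^2\big]\le8\omega\,h_j\sum_{l'\ne j}h_{l'}\le8\omega d\Lambda^2h^2 .
\end{align}

Each term $a(z)zz^\top$ has Frobenius norm at most $2$. For $n$ polynomially large, we thus have $\|\widehat\Gamma-\Gamma\|_F\le\zeta h/(4\Lambda^2)$ in every round, except with total probability $\delta/8$. Let $\Theta$ be the diagonal part of $\Gamma$. By \eqref{eq:diag} and \eqref{eq:bias},
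\[
\|\Theta^{-1/2}\widehat\Gamma\Theta^{-1/2}-I\|_F\le8d^2\Lambda^4h\,\omega+\zeta/4\le\omega/8+\zeta/4 .
\]
Define the new scales by $\sigma_j'=\sigma_j\sqrt{\Gamma_{jj}/h}$. The new matrix is $M'=\widehat\Sigma^{-1/2}M\Theta^{1/2}$, and
\[
M'^\top M'=(\Theta^{-1/2}\widehat\Gamma\Theta^{-1/2})^{-1}.
\]
Hence $\omega'\le\omega/4+\zeta/2\le1/4$.

With $\lambda=h/\Gamma_{jj}$, the new value $h_j'=\E\min(1,\lambda v_j^2/\sigma_j^2)$ lies between $h_j$ and $\lambda h_j$. By \eqref{eq:diag}, $\lambda h_j\in[h/2,4h/p]$. So $\sigma'$ is balanced.

After $\lceil\log_4(1/\zeta)\rceil$ rounds, $\omega\le\zeta/4+2\zeta/3\le\zeta$. The orthogonal factor $O$ in the polar decomposition of $M$ then satisfies $\|M-O\|\le\zeta$. Finally, any two vectors satisfy $\|\clip(w)-\clip(w')\|\le2\|w-w'\|/\max(1,\|w'\|)$. Taking $w=Mz$ and $w'=Oz$ gives \eqref{eq:couple}. \qed

\subsection{Technical lemma}

\begin{lemma}\label{lem:clip}
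We always have $|\xi_i|\le\tau_i\mathbf 1\{i\in S\}$. If $\sigma$ is balanced and $l$ is even with $2\le l\le k$, then $\E[\xi_i^l\mid S]\ge\frac12\E\tau_i^l$ on the event $i\in S$.
\end{lemma}
\noindent\textbf{Proof:} The first claim follows from $\|z\|\ge|z_i|$. For the second, note that $\max(1,\|z\|^2)\le\max(1,z_i^2)(1+\|z_{-i}\|^2)$, and that $(1+t)^{-l/2}\ge1-\frac l2\min(1,t)$ for $t\ge0$. So, when $i\in S$,
\[
\xi_i^l\ge\tau_i^l\Big(1-\frac l2\sum_{j\ne i}\tau_j^2\Big).
\]
The $\tau_j$ are independent of each other and of $S$, and $l\sum_jh_j\le kd\Lambda h\le1$. Taking expectations proves the claim. \qed

\section{Proof of Theorem \ref{thm:rigid}}

The tensor $T=\E\,\xi^{\otimes k}$ is invariant under sign flips because the law of $\xi$ is. Fix $i\ne j$ and write $\xi_i+\ii\xi_j=re^{\ii\theta}$. For even $l$ with $|l|\le k$, let $m_l=\E[r^ke^{\ii l\theta}]$.

Put $w=e_i+\ii e_j$. Then $m_l$ is the bilinear pairing of $T$ with $w^{\otimes(k+l)/2}\otimes\bar w^{\otimes(k-l)/2}$. This tensor has norm $2^{k/2}$ and is an eigenvector of the skew-symmetric operator $L_{ij}$, with eigenvalue $\ii l$. Hence
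\begin{align}\label{eq:fourier}
\|L_{ij}T\|\ge2^{-k/2}\,|l|\,|m_l| .
\end{align}

\subsection{Gaussian values}

Here $k=4$. Let $s_l^2$ be the variance of $v_l/\sigma_l$. Then $h_l$ is an increasing function of $s_l^2$, and $s_l^2-\frac34s_l^4\le h_l\le s_l^2$, because $t-t^2/4\le\min(1,t)\le t$. Since $h_l<5/16$, it follows that $s_l^2\le1/2$ and $h_l\le s_l^2\le2h_l$. Without clipping,
\[
\E(z_i+\ii z_j)^4=3\,\E\big(s_i^2\mathbf 1\{i\in S\}-s_j^2\mathbf 1\{j\in S\}\big)^2\ge3ps_i^4\ge3ph^2/\Lambda^2 .
\]
Clipping changes this quantity by at most
\[
\E\big[\|z\|^4\mathbf 1\{\|z\|>1\}\big]\le\E\|z\|^6\le15\Big(\sum_ls_l^2\Big)^3\le120(d\Lambda h)^3\le ph^2/\Lambda^2 .
\]
So $|m_4|\ge2ph^2/\Lambda^2\ge h^4$, and \eqref{eq:fourier} gives the result.

\subsection{Bounded values and general values}

By Jensen's inequality and Lemma~\ref{lem:clip}, $m_0\ge(\E\xi_i^2)^{k/2}\ge(2h/\Lambda^2)^{k/2}$. If $|m_l|>m_0/k$ for some $l\ne0$, then \eqref{eq:fourier} gives $\|L_{ij}T\|\ge(h/\Lambda^2)^{k/2}/k\ge h^k$, as required. We assume that $|m_l|\le m_0/k$ for all $l\ne0$ and derive a contradiction.

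Let $\nu$ be the law of $\theta$ reweighted by $r^k/m_0$. Consider a trigonometric polynomial whose frequencies are even and at most $k$ in absolute value, and whose coefficients have absolute values summing to $1$. Its integral under $\nu$ is within $1/k$ of its constant coefficient. We apply this to $\cos^k\theta$ and to translates of the Fej\'er kernel
\[
F(\theta)=\frac1{\kappa^2}\Big|\sum_{a=0}^{\kappa-1}e^{2\ii a\theta}\Big|^2=\frac{\sin^2(\kappa\theta)}{\kappa^2\sin^2\theta},\qquad\kappa=\frac k2+1 .
\]
Their constant coefficients are $2^{-k}\binom k{k/2}\ge1/\sqrt{2k}$ and $1/\kappa$, respectively.

\xhdr{Case (b).} We may assume $\sigma_i\ge\sigma_j$. When $r>0$, either $\xi_j=0$ or $|\xi_j|\ge|\xi_i|/C$. Since $\arctan(1/C)\ge\pi/(4C)$, the angle $\theta$ avoids the arc $(0,\pi/(4C))$ modulo $\pi$. With $\theta_0=\pi/(8C)$, we get $|\sin(\theta-\theta_0)|\ge1/(4C)$ almost surely under $\nu$. Hence
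\[
\frac1{4\kappa}\le\frac1\kappa-\frac1k\le\int F(\theta-\theta_0)\,d\nu\le\frac{16C^2}{\kappa^2}.
\]
This contradicts $\kappa>64C^2$.

\xhdr{Case (c).} By Lemma~\ref{lem:clip},
\[
\E\big[\xi_i^k\mathbf 1\{j\notin S\}\big]\ge\frac\alpha2\,\PP(i\in S)\,\E\tau_i^k\ge\frac\alpha2\,\E\xi_i^k .
\]
Dividing by $m_0$ gives $\nu(\sin\theta=0)\ge\frac\alpha2\int\cos^k\theta\,d\nu$. The kernel $F$ is nonnegative and equals $1$ where $\sin\theta=0$. Therefore
\[
\frac\alpha2\Big(\frac1{\sqrt{2k}}-\frac1k\Big)\le\nu(\sin\theta=0)\le\int F\,d\nu\le\frac1\kappa+\frac1k<\frac3k .
\]
This says that $\alpha(\sqrt{k/2}-1)<6$. But $k\ge100/\alpha^2$ gives $\alpha(\sqrt{k/2}-1)\ge\sqrt{50}-1>6$. \qed

\section{Proof of Theorem \ref{thm:round}}

Write $\eE$ for the average over the last batch. Pairing $\xi$ with its mirror images shows that $\E[\sign(\xi_j)\xi_{-j}]=0$, and that the matrix $\E[\mathbf 1\{\xi_j=0\}\xi\xi^\top]$ is diagonal. By \eqref{eq:sep} and Lemma~\ref{lem:clip}, its $l$th diagonal entry is at least $ph_l/2\ge h/\Lambda^2$ for every $l\ne j$. With probability at least $1-\delta/4$, the empirical versions of these $d$ vectors and $d$ matrices are all within $\epsilon$ of their means.

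Assume this event. Since $\|\xi\|\le1$, we have $|\ip a\xi|\ge\ip a\xi^2/\|a\|$ for $a\ne0$. So every $a$ with $a_j=0$ satisfies
\begin{align}\label{eq:kink}
\eE\big[\sign(\xi_j)\ip a\xi+\mathbf 1\{\xi_j=0\}|\ip a\xi|\big]\ge(h/\Lambda^2-2\epsilon)\|a\| .
\end{align}

Change variables to $f=M^\top w$, $\xi'=M^{-1}u$ and $\rho=M^{-1}r$. The program becomes the minimization of $\eE|\ip f{\xi'}|$ subject to $\ip\rho f=1$. The vector $\xi'$ is a positive multiple of $z$, so it has exactly the same signs and zeros as $\xi$. From $\|M^{-1}\|\le2$, $\zeta\le\epsilon$ and \eqref{eq:couple}, we get
\[
\|\xi'\|\le2,\qquad\|\xi'-\xi\|\le6\epsilon,\qquad\|\rho-e_j\|\le4\epsilon .
\]

Every feasible point has the form $f=e_j/\rho_j+a+\lambda e_j$, where $a_j=0$ and $\lambda=-\ip\rho a/\rho_j$. In particular $|\lambda|\le8\epsilon\|a\|$. By convexity of the absolute value and \eqref{eq:kink},
\begin{align*}
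\eE|\ip f{\xi'}|-\eE|\xi_j'/\rho_j|
&\ge\eE\big[\sign(\xi_j)\ip a{\xi'}+\mathbf 1\{\xi_j=0\}|\ip a{\xi'}|\big]-16\epsilon\|a\|\\
&\ge(h/\Lambda^2-24\epsilon)\|a\| .
\end{align*}
This is positive unless $a=0$. The unique minimizer is therefore $f=e_j/\rho_j$. Then $w^\top BA=f^\top\diag(\sigma)^{-1}$ is a nonzero multiple of $e_j^\top$. \qed

\section{Proof of Theorem \ref{thm:main}}

Let $\epsilon=h/(100\Lambda^2)$ and $\gamma=h^k$. Let $\eta$ be given by Theorem~\ref{thm:mirror} for failure probability $\delta/4$, and put $\zeta=\min(\epsilon,\eta/(4k))$. Take $n=\Lambda^{c}$ for a sufficiently large constant $c=c(k)$. The numbers of samples and operations are then $\Lambda^{O_k(1)}$.

\subsection{The list and the sparsity of the output}

Condition on the conclusion of Theorem~\ref{thm:white}. By Theorem~\ref{thm:rigid}, the tensor $T=\E(O\xi)^{\otimes k}$ is $\gamma$-rigid in the basis formed by the columns of $O$, and $\|T\|\le1$. By \eqref{eq:couple} and Chebyshev's inequality, $\|\widehat T-T\|\le2k\zeta+\eta/2\le\eta$, except with probability $\delta/8$.

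Theorem~\ref{thm:mirror} now provides a vector within $\epsilon$ of each column of $O$. Theorem~\ref{thm:round} holds simultaneously for all such vectors, so it applies although they depend on the batch. It turns them into multiples of the rows of $A^{-1}$. These rows pass the test in step 3, which proves part 1.

The list therefore spans $\R^d$. Step 4 is the greedy algorithm for a basis of minimum weight in a linear matroid, and the true rows form one basis. This proves part 2.

\subsection{Uniqueness}

Consider the sets $\{x:\ip fx\ne0\}$ and $\{x:|\ip fx|\notin\{0,c\}\}$, for $f\in\R^d$ and $c>0$. They are complements of unions of at most three hyperplanes, so they form a class of VC dimension $O(d)$. By \citet{vc}, with probability $1-\delta/8$ their empirical frequencies are uniformly within $O\big(\sqrt{(d\log n+\log(8/\delta))/n}\big)\le p^2/10$ of their probabilities. Assume this event. The total failure probability is then at most $\delta$.

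Identify a row $\ell\in\mathcal L$ with the vector $f=(\ell A)^\top$, so that $\ell y=\ip fx$. Call the row \emph{mixed} if $f$ has at least two nonzero entries. We must show that no mixed row is kept.

\xhdr{Conditions (i) and (ii).} Let $f$ be mixed, let $f_i\ne0$, and let $J$ be the rest of the support of $f$. Under (i), $\ip fx\ne0$ almost surely whenever $S$ meets the support of $f$. By \eqref{eq:sep}, $\PP(\ip fx\ne0)\ge\PP(i\in S)+p$.

Under (ii), suppose that $S$ meets $J$. Flipping the sign of one value in $S\cap J$ changes $\ip fx$, so this sum is nonzero with conditional probability at least $1/2$. Hence
\[
\PP(\ip fx\ne0)\ge\PP(i\in S,\ S\cap J=\emptyset)+\tfrac12\PP(S\cap J\ne\emptyset)\ge\PP(i\in S)+p\,\PP(S\cap J\ne\emptyset),
\]
which is at least $\PP(i\in S)+p^2$.

In both cases, the mixed row is sorted strictly after the $i$th true row, for every $i$ with $f_i\ne0$. It lies in the span of those rows, so step 4 does not keep it.

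\xhdr{Condition (iii).} Fix a mixed $f$ and $c>0$. We show that $|\ip fx|\notin\{0,c\}$ with probability at least $p/8$.

If $f$ has at least three nonzero entries, choose three of them. They all lie in $S$ with probability at least $p$. Given $S$ and the other values, their eight sign patterns produce at least four distinct values of $\ip fx$. At least one of these is outside $\{0,c,-c\}$.

Suppose instead that the support of $f$ is $\{i,j\}$. If one entry, say $f_i$, has magnitude different from $c$, we use the event $\{i\in S,\ j\notin S\}$. Otherwise $|\ip fx|=2c$ with probability at least $p/2$.

Thus, for every $c>0$, the batch contains a sample with $|\ip fx|\notin\{0,c\}$. The test in step 3, with $C=1$, therefore removes every mixed row. \qed

\end{document}
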